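# An Elementary Proof of the Upper Bound for Generic Identification in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed graph is generically identifiable if the covariance matrix of its linear structural causal model determines the parameters almost everywhere. Dörfler, van der Zander, Bläser, and Liśkiewicz showed that deciding this property is in $\exists\forall\mathbb R\cap\forall\exists\mathbb R$, and therefore in $\mathsf{PSPACE}$. Their proof rests on Koiran's theorem that the real dimension problem is in $\exists\mathbb R$. We give a short proof that needs neither this theorem nor the quantitative elimination theory behind it. We write down two explicit sentences, each of which says that the non-identifiable parameters contain a ball. One is justified by counting dimensions, the other by the fact that a polynomial has finitely many critical values. The same proof covers single edges and cyclic graphs.

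## 1 Introduction

In a linear structural causal model (SCM), random variables $X_1,\dots,X_n$ satisfy equations $X_j=\sum_i\lambda_{i,j}X_i+\varepsilon_j$, where the errors are centered Gaussian with covariance matrix $\Omega$. A mixed graph records which direct effects $\lambda_{i,j}$ and which error covariances may be nonzero. What one observes is the covariance matrix

$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1},\qquad \Lambda=(\lambda_{i,j}),$$

and the identification problem is to recover $\Lambda$ from it.

Recovery often fails for some exceptional parameters. In the graph $1\to2\to3$ with $2\leftrightarrow3$, we have $\lambda_{2,3}=\sigma_{1,3}/\sigma_{1,2}$, but $\lambda_{2,3}$ is undetermined when $\lambda_{1,2}=0$. *Generic* identifiability tolerates a negligible set of such exceptions. Deciding it thus means deciding whether the set of exceptions is negligible.

**Previous Work.** Graphical conditions such as the half-trek criterion [6] can be tested efficiently but are not complete. Gröbner bases give a general method with a doubly exponential time bound [7]. More recent work finds identifying formulas of bounded degree [9] and gives a complete criterion for tree-shaped models [15].

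The general polynomial space bound is due to Dörfler et al. [5, Theorem 11 and Corollary 3]. They describe the exceptional set by an existential formula and compare its dimension with that of the parameter space. Zubia and Jansen [16] later obtained the same bounds for hidden Markov models, building on this result.

The hard step in [5] is the dimension test, which is Koiran's theorem [10]. Koiran's proof eliminates generic quantifiers by means of *witness sequences*; see also [4, Section 4]. These are tuples of doubly exponentially large numbers that imitate generic points. Their correctness depends on singly exponential bounds for the degrees and coefficient sizes in quantifier elimination.

**Our Contribution.** We reprove the theorem of [5] without this machinery.

- We express that an existentially defined set has an interior point by a $\forall\exists$-sentence (Lemma 1) and by an $\exists\forall$-sentence (Lemma 2). The proofs use only the qualitative textbook facts of Section 2.3. They involve no degree bounds, coefficient bounds, or witness sequences.
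- Negating the two sentences puts generic identifiability in $\exists\forall\mathbb R\cap\forall\exists\mathbb R$ (Theorem 4). Edge identifiability and cyclic graphs need no separate treatment. As in [5], Renegar's algorithm then gives polynomial space.
- In a separate note (Section 5), we combine Lemma 1 with a degree bound to get membership in $\forall\mathbb R$. This sharper bound can also be read off from Koiran's theorem, so here too only the proof is ours.

Several ideas have precedents. Lemma 1 is a relative of Lautemann's translation argument [11] and of the counting behind witness sequences [10]. Locating zeros among critical points, as in Lemma 2, is the principle of the critical point method [8, 12]. Lemma 6 is a variant of the encoding in [5, Lemma 12]. The hardness of *numerical* identifiability, also proved in [5], is an independent result that we do not discuss.

## 2 Preliminaries

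### 2.1 Generic Identifiability

Let $G=(V,D,B)$ be a mixed graph on $V=\{1,\dots,n\}$ with directed edges $D$ and bidirected edges $B$. Directed cycles are allowed. Consider the pairs $\theta=(\Lambda,\Omega)$ of real $n\times n$ matrices in which $\Lambda$ is supported on $D$, and $\Omega$ is symmetric and supported on the diagonal and $B$. We identify these pairs with the points of $\mathbb R^d$, where $d=|D|+n+|B|$. The parameter space is the nonempty open set

$$\Theta=\{(\Lambda,\Omega)\in\mathbb R^d \mid \det(I-\Lambda)\ne0,\ \Omega\text{ positive definite}\},$$

on which we define $\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}$. For acyclic graphs, the determinant condition always holds.

For a set of edges $E\subseteq D$, the *exceptional set* is

$$S_{G,E}=\{\theta\in\Theta\mid \exists\,\theta'\in\Theta:\ \phi_G(\theta')=\phi_G(\theta)\text{ and }\lambda'_e\neq\lambda_e\text{ for some }e\in E\}.$$

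**Definition 1.** $E$ is *generically identifiable* in $G$ if some nonzero polynomial vanishes on $S_{G,E}$.

Since $\Lambda$ and $\phi_G(\theta)$ determine $\Omega$, the set $S_{G,D}$ consists of the parameters whose fiber has more than one element. So $E=D$ gives generic identifiability of the graph, and $E=\{e\}$ gives generic edge identifiability, as in [5, 6]. Appendix A checks that the other usual wording, in terms of injectivity, is equivalent.

### 2.2 The Theory of the Reals

We consider first-order sentences over $\mathbb R$ whose atoms are polynomial equations and inequalities with integer coefficients. A problem is in $\exists\forall\mathbb R$ if it reduces in polynomial time to the truth of sentences $\exists x\,\forall y\,\psi(x,y)$, where $x,y$ are tuples and $\psi$ is quantifier-free. The classes $\forall\exists\mathbb R$, $\exists\mathbb R$, and $\forall\mathbb R$ are defined analogously [14]. Renegar [12] proved that sentences with any fixed number of quantifier blocks can be decided in polynomial space.

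### 2.3 Semialgebraic Sets

A set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. We use four standard facts.

**(F1)** Every set defined by a first-order formula over $\mathbb R$ is semialgebraic (Tarski–Seidenberg [2, Section 2.2]).

**(F2)** For a semialgebraic set $A\subseteq\mathbb R^m$, the following are equivalent: $A$ has empty interior; a nonzero polynomial vanishes on $A$; $A$ has measure zero; $\dim A<m$ [2, Section 2.8].

**(F3)** The dimension of semialgebraic sets is monotone under inclusion and additive on products. Semialgebraic maps do not increase it, and injective ones preserve it [2, Section 2.8].

**(F4)** A real polynomial $p$ has finitely many *critical values*, that is, values $p(u)$ at points with $\nabla p(u)=0$. Indeed, they form a semialgebraic subset of $\mathbb R$ of measure zero, by (F1) and Sard's theorem [13], so (F2) applies.

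## 3 Finding an interior point

Throughout this section, $f(x,y)$ is a nonnegative polynomial on $\mathbb R^d\times\mathbb R^k$, and

$$S=\{x\in\mathbb R^d\mid\exists y:\ f(x,y)=0\}.$$

The literal way to say that $S$ contains a ball takes three quantifier blocks: there is a ball such that for every $x$ in it there is a $y$. We show that two blocks suffice, in either order.

Any finite configuration of points can be shrunk and shifted into a ball. For a set of lower dimension, this already fails with $d+2$ points.

**Lemma 1.** *Let $N=d+2$. The set $S$ has an interior point if and only if*

$$\forall\, t_1,\dots,t_N\ \ \exists\, a,c,x_1,y_1,\dots,x_N,y_N:\quad \bigwedge_{i=1}^N\big(f(x_i,y_i)=0\ \wedge\ t_i=a+c\,x_i\big), \tag{1}$$

*where $t_i,x_i,a\in\mathbb R^d$, $y_i\in\mathbb R^k$, and $c\in\mathbb R$.*

*Proof.* Sentence (1) says that the map

$$\mathbb R^d\times\mathbb R\times S^N\to\mathbb R^{dN},\qquad (a,c,x_1,\dots,x_N)\mapsto(a+cx_1,\dots,a+cx_N)$$

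is surjective. Let $x_0$ be an interior point of $S$, and let $t_1,\dots,t_N$ be given. For large $c$, all points $x_i=x_0+t_i/c$ lie in $S$, and with $a=-cx_0$ we get a preimage.

If $S$ has no interior point, then $\dim S\le d-1$ by (F1) and (F2). By (F3), the image has dimension at most $d+1+N(d-1)=dN-1$, so the map is not surjective. ∎

For the other order, we have to certify the existence of zeros by a universal statement. The idea is that a minimum is a critical value. If the minimum is below $\epsilon$ and no critical value lies in $(0,\epsilon)$, then the minimum is zero.

To ensure that the minimum is attained, we add a real variable $w$, write $u=(y,w)$, and put

$$g_r(x,u)=f(x,y)+(\|u\|^2-r)^2 .$$

For fixed $r$ and $x$, this nonnegative function tends to infinity with $\|u\|$, so it has a minimum. It has a zero exactly when $f(x,\cdot)$ has a zero $y$ with $\|y\|^2\le r$.

**Lemma 2.** *The set $S$ has an interior point if and only if*

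$$\begin{aligned}\exists\, r,\epsilon,x_0,u_0\ \ \forall\, x,u:\quad &\epsilon>0\ \wedge\ g_r(x_0,u_0)=0\\ &\wedge\ \neg\big(\|x-x_0\|^2<\epsilon\ \wedge\ \nabla_u g_r(x,u)=0\ \wedge\ 0<g_r(x,u)<\epsilon\big).\end{aligned}\tag{2}$$

*Proof.* Suppose that (2) holds. By continuity, every $x$ close enough to $x_0$ satisfies both $\|x-x_0\|^2<\epsilon$ and $g_r(x,u_0)<\epsilon$. The minimum of $g_r(x,\cdot)$ is then a critical value in $[0,\epsilon)$, and (2) forces it to be $0$. So $x\in S$, and $x_0$ is an interior point.

Conversely, suppose that $S$ contains a ball. For positive integers $r$ and $j$, let $S_{r,j}$ be the set of all $x$ for which $g_r(x,\cdot)$ has a zero and has no critical value in $(0,1/j)$. These sets are semialgebraic by (F1). They cover $S$: given $x\in S$, first choose $r$ so large that there is a zero, and then choose $j$ by (F4).

Countably many sets of measure zero cannot cover a ball. Hence, by (F2), some $S_{r,j}$ has an interior point $x_0$. Let $u_0$ be a zero of $g_r(x_0,\cdot)$, and choose $0<\epsilon\le1/j$ so small that $\|x-x_0\|^2<\epsilon$ implies $x\in S_{r,j}$. These values satisfy (2). ∎

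## 4 Generic Identifiability is in $\exists\forall\mathbb R\cap\forall\exists\mathbb R$

The set $S_{G,E}$ is semialgebraic by (F1). So (F2) turns Definition 1 into a question about interior points.

**Observation 3.** *$E$ is generically identifiable in $G$ if and only if $S_{G,E}$ has no interior point.*

We state the theorem first and supply the polynomial $f$ afterwards.

**Theorem 4.** *Given a mixed graph $G$, acyclic or not, and a set $E$ of its directed edges, deciding whether $E$ is generically identifiable is in $\exists\forall\mathbb R\cap\forall\exists\mathbb R$. In particular, this holds for generic identifiability of graphs and of single edges.*

*Proof.* Compute the polynomial $f$ of Lemma 6 below, for which $S=S_{G,E}$. It has constant degree, so the sentences (1) and (2), including the partial derivatives, can be written down in polynomial time. By Observation 3 and Lemmas 1 and 2, each of them is false exactly when $E$ is generically identifiable. The negation of (1) is an $\exists\forall$-sentence, and the negation of (2) is a $\forall\exists$-sentence. ∎

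Applying Renegar's algorithm to either sentence gives the following.

**Corollary 5.** *Generic identifiability and generic edge identifiability can be decided in polynomial space, and hence in singly exponential time.*

The remaining step is to write the definition of $S_{G,E}$ as one equation.

**Lemma 6.** *From $G$ and $E$, one can compute in polynomial time a nonnegative integer polynomial $f$, of degree at most $6$ in $O(n^2)$ variables, such that $S_{G,E}=\{\theta\in\mathbb R^d\mid\exists y: f(\theta,y)=0\}$.*

*Proof.* Let $y$ consist of a second point $\theta'=(\Lambda',\Omega')\in\mathbb R^d$, three $n\times n$ matrices $\Sigma,L,L'$, and a vector $z\in\mathbb R^E$. Consider the equations

$$L^T\Omega L=I,\qquad (I-\Lambda)^T\Sigma(I-\Lambda)=\Omega,\tag{3}$$

$$L'^T\Omega' L'=I,\qquad (I-\Lambda')^T\Sigma(I-\Lambda')=\Omega',\tag{4}$$

$$\sum_{e\in E}z_e(\lambda_e-\lambda'_e)=1.\tag{5}$$

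If (3) holds, then $L$ is invertible and $\Omega=(LL^T)^{-1}$ is positive definite. The second equation then shows that $I-\Lambda$ is invertible, so $\theta\in\Theta$ and $\Sigma=\phi_G(\theta)$. Conversely, if $\theta\in\Theta$ and $\Sigma=\phi_G(\theta)$, then (3) holds with $L=\Omega^{-1/2}$.

In the same way, (4) is solvable for $L'$ exactly when $\theta'\in\Theta$ and $\Sigma=\phi_G(\theta')$. Finally, (5) is solvable for $z$ exactly when $\lambda_e\ne\lambda'_e$ for some $e\in E$.

Written entry by entry, the system consists of $O(n^2)$ equations $p=0$ of degree at most $3$. Let $f$ be the sum of the squares $p^2$. ∎

This completes the proof of Theorem 4.

## 5 A note on a single quantifier block

Nothing above depends on this section. We show that, if one admits a quantitative tool, the points $t_i$ in (1) can be fixed in advance.

The tool is the degree bound for quantifier elimination [1, Theorem 14.16]. Let $P$ be an integer polynomial of degree at most $\delta$, where $\delta\ge2$. Then the set $\{t\mid\exists z\in\mathbb R^\ell:P(t,z)=0\}$ has a quantifier-free description by integer polynomials of degree $\delta^{O(\ell)}$.

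Koiran [10] uses such bounds to replace generic points by explicit ones. We do the same, but with algebraic numbers of high degree, a classical substitute for transcendental numbers [3, Chapter 9]. This makes coefficient bounds unnecessary.

**Theorem 7.** *The problem of Theorem 4 is in $\forall\mathbb R$.*

*Proof.* Take $f$ from Lemma 6 and put $m=dN$. Let $T\subseteq\mathbb R^m$ be the image of the map in the proof of Lemma 1. By that proof, $T=\mathbb R^m$ if $S$ has an interior point, and $T$ has empty interior otherwise.

The set $T$ is the projection of the zero set of $\sum_i\big(f(x_i,y_i)+\|t_i-a-cx_i\|^2\big)$. So it has a quantifier-free description by integer polynomials of degree less than $K=2^q$, where $q$ is a fixed polynomial in $n$.

Define $\tau\in\mathbb R^m$ by $\tau_j=2^{1/K^j}$. The monomials in $\tau$ with all exponents below $K$ are distinct powers $\tau_m^e$ with $0\le e<K^m$. They are linearly independent over $\mathbb Q$, because $X^{K^m}-2$ is irreducible by Eisenstein's criterion. Thus no nonzero polynomial in the description of $T$ vanishes at $\tau$, and membership in $T$ is constant near $\tau$. It follows that $\tau\in T$ if and only if $S$ has an interior point.

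We have $\tau_j=v_{qj}$, where $v_0=2$ and, for $1\le i\le qm$, the number $v_i$ is determined by $v_i>0$ and $v_i^2=v_{i-1}$. Hence "$\tau\in T$" is an existential sentence that can be written down in polynomial time. By Observation 3, its negation expresses generic identifiability. ∎

## 6 Conclusion

The upper bound of [5] does not require an algorithm for real dimension. It follows from a dimension count and the finiteness of critical values. The causal model enters only through Lemma 6, so the same argument applies to other models whose exceptional set has an efficiently computable description of that form. The proof gives no lower bound, and we leave open whether generic identifiability is $\forall\mathbb R$-hard.

## Appendix A: The definition by injectivity

Generic identifiability of $G$ is also defined by asking that $\phi_G$ be injective on $\Theta\setminus W$ for some proper algebraic subset $W\subset\mathbb R^d$. This agrees with Definition 1 for $E=D$.

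If a nonzero polynomial vanishes on $S_{G,D}$, let $W$ be its zero set. Conversely, let $\phi_G$ be injective on $\Theta\setminus W$. The fiber of any $\theta\in S_{G,D}\setminus W$ has a second element, which must lie in $W$. So $\phi_G$ maps $S_{G,D}\setminus W$ injectively into $\phi_G(\Theta\cap W)$, and (F3) gives $\dim(S_{G,D}\setminus W)\le\dim W<d$. By (F2), some nonzero polynomial vanishes on $S_{G,D}\setminus W$. Its product with a nonzero polynomial vanishing on $W$ vanishes on all of $S_{G,D}$.
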